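\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\agg}{\mathrm{A}}

\title{A short proof of the PAC-Bayesian oracle inequality\\
for sparse additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
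We give a short, self-contained proof of the oracle inequality in
probability of Guedj and Alquier for Gibbs estimators in sparse additive
models, with the same assumptions, prior and range of temperatures. The
normalizing constant of the posterior is bounded from below for every sample.
A single Laplace transform estimate then handles both the randomized and the
aggregated estimator, with explicit constants.
\end{abstract}

\tableofcontents

\section{Introduction}

Additive models describe a regression function of $p$ covariates as a sum of
$p$ functions of one variable, see \citet{stone}. They can still be estimated
when $p$ is much larger than the sample size $n$, provided that few of the
summands are nonzero. Penalized estimators for this problem were analyzed by
\citet{mgb} and \citet{ky}, whose fast rates require conditions on the design.
Building on \citet{catoni04,catoni07}, \citet{dt}, \citet{al} and \citet{ab},
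\citet[Theorem~2.1]{ga} showed that a draw from a suitable Gibbs posterior,
as well as the mean of this posterior, satisfies a sparsity oracle inequality
in probability, whatever the distribution of the design. The purpose of this
paper is to give a simpler proof of that theorem.

The original proof compares every predictor with the true regression
function. It checks the moment conditions of Bernstein's inequality for the
excess loss, and derives three deviation bounds by change of measure. Two of
them, one for each estimator, pass from the risk to the empirical risk, and the
third goes back. These bounds are linked by the variational formula for the
Kullback-Leibler divergence, and the result is optimized over uniform
distributions on small balls. Compact versions of this scheme are given by
\citet[Theorem~4.3 of the arXiv version]{arc} and \citet{wy}. They bound the
posterior average of the risk, starting from a two-sided Bernstein-type
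assumption. To reach the theorem of Guedj and Alquier from there, one still
has to verify this assumption, treat the random draw, and localize the prior.

Other short arguments are known, but their conclusions are different.
\citet[Theorem~4.3]{alquier} works in expectation and with bounded losses, as
does the leave-one-out analysis of \citet{hrw} for finite dictionaries. The
contraction theorems of \citet{bpy} and \citet{sm} treat the numerator and the
denominator of the posterior separately. There the denominator is controlled
by a second probabilistic argument, Chebyshev's inequality, which does not give
a logarithmic dependence on the confidence level. \citet{maurer} combines
Markov's inequality with an empirical lower bound on the denominator, and
obtains bounds on the generalization gap.

Our proof compares every predictor with a slightly shrunken copy $g$ of the
oracle, instead of the true regression function. The denominator can be
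bounded in terms of the empirical risk of $g$ \emph{for every sample}, so it
calls for no probabilistic argument. What remains is to bound, on one side
only, the Laplace transform of the difference between the losses of two fixed
functions. Conditionally on the design this difference is affine in the noise,
and the bound takes a few lines. Thus the round trip between the risk and the
empirical risk disappears, along with the Kullback-Leibler divergence, the
moments of the excess loss and the optimization of a radius. Beyond calculus,
we use only Tonelli's theorem and the inequalities of Jensen and Markov.

The individual devices are not new. Contracting a convex set towards the
comparator is the argument of \citet{bk} for universal portfolios, see also
\citet{hak}. The cancellation of the cross term under a symmetric perturbation
is used by \citet{dt}, by \citet{ga} for the true risk, and by
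\citet{gerchinovitz} for individual sequences. Comparisons between two
arbitrary predictors underlie the relative bounds of \citet{catoni07} and the
posteriors of \citet{baraud}. Risk bounds in the form of exponential moments
are developed by \citet{zhang} and \citet{gm}. Our contribution is to combine
these devices so that one probabilistic estimate suffices. The argument relies
on the quadratic loss and on the linear parametrization, and it does not
replace general PAC-Bayesian inequalities for arbitrary priors.

Section~\ref{S:maths} describes the model and the estimators, and states the
oracle inequalities. Section~\ref{S:proof} contains the proofs.

\section{PAC-Bayesian prediction}\label{S:maths}

We observe independent and identically distributed pairs
$(\X_1,Y_1),\dots,(\X_n,Y_n)$ with values in $(-1,1)^p\times\R$, such that
\[
Y_i=\psi^\star(\X_i)+\xi_i,\qquad
\psi^\star(\x)=\sum_{j=1}^p\psi_j^\star(x_j).
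\]
The assumptions are those of \citet{ga}.
\begin{itemize}
\item[(\textbf{A1})] $\E[\xi_1|\X_1]=0$, and for some $L,\sigma>0$ and all
integers $k\geq2$,
\[
\E[|\xi_1|^k|\X_1]\leq\frac{k!}{2}\sigma^2L^{k-2}.
\]
\item[(\textbf{A2})] $\|\psi^\star\|_\infty\leq C$, where $C>\max(1,\sigma)$.
\end{itemize}
A bounded measurable function $\psi$ has risk and empirical risk
\[
R(\psi)=\E\big[(Y_1-\psi(\X_1))^2\big],\qquad
R_n(\psi)=\frac1n\sum_{i=1}^n(Y_i-\psi(\X_i))^2.
\]
Since the noise is conditionally centered, its excess risk is
\[
\Ex(\psi):=R(\psi)-R(\psi^\star)=\E\big[(\psi(\X_1)-\psi^\star(\X_1))^2\big].
\]
In particular $\Ex$ is nonnegative and convex, and $\Ex(0)\leq C^2$.

Fix a dictionary $\{\varphi_k\}_{k\geq1}$ of continuous functions bounded by
$1$ in absolute value. A model is a vector $\m=(m_1,\dots,m_p)$ in $\M=\N^p$.
Its support is $S(\m)=\{j\colon m_j>0\}$ and its dimension is
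$|\m|=\sum_jm_j$. Let $\B_{\m}$ be the closed $\ell^1$-ball of $\R^{|\m|}$
with center $0$ and radius $C$, and let $\pi_{\m}$ be the uniform probability
on $\B_{\m}$ (a point mass when $\m=0$). To $\theta\in\B_{\m}$ corresponds the
function
\[
\psi_\theta(\x)=\sum_{j\in S(\m)}\sum_{k=1}^{m_j}\theta_{jk}\varphi_k(x_j),
\qquad\text{which satisfies}\quad\|\psi_\theta\|_\infty\leq C.
\]
The prior is the mixture $\pi=\sum_{\m}\eta_\alpha(\m)\pi_{\m}$ on the
disjoint union of the balls $\B_{\m}$, where $\alpha\in(0,1/2)$ and
\[
\eta_\alpha(\m)=\frac1{N_\alpha}\binom{p}{|S(\m)|}^{-1}\alpha^{|\m|},\qquad
N_\alpha=\sum_{s=0}^p\Big(\frac{\alpha}{1-\alpha}\Big)^s\leq\frac1{1-2\alpha}.
\]
For $\ell\in(0,1)$, the inverse temperature is
\begin{equation}\label{eq:delta}
\delta=\frac{n\ell}{w+4(\sigma^2+C^2)},\qquad\text{where } w=8C\max(L,C).
\end{equation}
As in \citet[equation~(5.1)]{ga}, the Gibbs posterior is
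\[
\rho_\delta(\dd\theta)=\frac{e^{-\delta R_n(\psi_\theta)}}{Z}\,\pi(\dd\theta),
\qquad Z=\int e^{-\delta R_n(\psi_\theta)}\pi(\dd\theta).
\]
The randomized estimator is $\hat\Psi=\psi_{\hat\theta}$, where $\hat\theta$
has distribution $\rho_\delta$ given the sample. The aggregated estimator is
$\hat\Psi^{\agg}=\int\psi_\theta\,\rho_\delta(\dd\theta)$. Probabilities and
expectations refer to the sample and to the draw of $\hat\theta$. With the
convention $0\log(p/0)=0$, the main theorem reads as follows.

\begin{theo}[{\citealp[Theorem~2.1]{ga}}]\label{T:main}
Assume \textup{(A1)} and \textup{(A2)}, and choose $\delta$ as in
\eqref{eq:delta}. For every $\varepsilon\in(0,1)$, with probability at least
$1-2\varepsilon$,
\begin{multline*}
\max\big\{\Ex(\hat\Psi),\Ex(\hat\Psi^{\agg})\big\}
\leq\D\inf_{\m\in\M}\ \inf_{\theta\in\B_{\m}}\bigg\{\Ex(\psi_\theta)
+|S(\m)|\frac{\log(p/|S(\m)|)}{n}\\
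+|\m|\frac{\log n}{n}+\frac{\log(1/\varepsilon)}{n}\bigg\},
\end{multline*}
where $\D$ depends only on $w$, $\sigma$, $C$, $\ell$ and $\alpha$.
\end{theo}

The proof gives the value
\begin{equation}\label{eq:D}
\D=4(1+2c_\alpha)\,\frac{w+4(\sigma^2+C^2)}{\ell},\qquad
c_\alpha=\log\frac{e}{\alpha(1-2\alpha)}.
\end{equation}
It also shows that the factor in front of the approximation error
$\Ex(\psi_\theta)$ can be reduced to $(2+\ell)^2/(2-\ell)^2$, see
\eqref{eq:explicit}. This factor is less than $9$ and tends to $1$ as
$\ell\to0$. \citet{ga} go on to obtain rates over Sobolev ellipsoids by
inserting truncated Fourier series in Theorem~\ref{T:main}. That step is
deterministic, and we do not revisit it.

They also consider expansions that are not nested, and our proof covers this
variant as well. The dictionary now has $K$ elements, and $\M$ is the set of
tuples $\m=(\m_1,\dots,\m_p)$ of subsets of $\{1,\dots,K\}$. Put
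$S(\m)=\{j\colon\m_j\neq\emptyset\}$ and $|\m|=\sum_j|\m_j|$, let the index
$k$ run over $\m_j$ in the definition of $\psi_\theta$, and take
\begin{equation}\label{eq:prior2}
\eta_\alpha(\m)\propto\binom{p}{|S(\m)|}^{-1}\alpha^{|\m|}
\prod_{j\in S(\m)}\binom{K}{|\m_j|}^{-1}.
\end{equation}

\begin{theo}[{\citealp[Theorem~2.3]{ga}}]\label{T:subsets}
For these models and the weights \eqref{eq:prior2}, Theorem~\ref{T:main} holds
with $\log(nK)$ in place of $\log n$.
\end{theo}

\section{Proofs}\label{S:proof}

Lemma~\ref{L:Z} bounds the denominator of the posterior and
Lemma~\ref{L:laplace} bounds its numerator. Together they give the exponential
moment inequality of Theorem~\ref{T:moment}, from which both oracle
inequalities follow. Throughout, (A1) and (A2) are in force, and we write
$\lambda=\delta/n$ and $h=\ell/2$. As $\sigma<C$, the denominator in
\eqref{eq:delta} is at least $\max(8CL,16\sigma^2,12C^2)$. Hence
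\begin{equation}\label{eq:small}
\lambda\max(4CL,\,8\sigma^2,\,6C^2)\leq h<\tfrac12.
\end{equation}

\begin{lemma}\label{L:Z}
Let $\m\in\M$, $\theta\in\B_{\m}$ and $g=(1-1/n)\psi_\theta$. For every
sample,
\[
Z\geq\eta_\alpha(\m)\,n^{-|\m|}\exp\big[-\delta R_n(g)-\delta C^2/n^2\big].
\]
\end{lemma}

\begin{proof}
The map $\tau\mapsto(1-1/n)\theta+\tau/n$ sends the convex set $\B_{\m}$ into
itself and multiplies volumes by $n^{-|\m|}$. Restricting the integral that
defines $Z$ to the image of this map, we get
\[
Z\geq\eta_\alpha(\m)\,n^{-|\m|}
\int e^{-\delta R_n(g+\psi_\tau/n)}\pi_{\m}(\dd\tau).
\]
By symmetry, $\int\psi_\tau\,\pi_{\m}(\dd\tau)=0$. The cross terms therefore
vanish when the squares are expanded, and
\[
\int R_n(g+\psi_\tau/n)\,\pi_{\m}(\dd\tau)\leq R_n(g)+C^2/n^2.
\]
Jensen's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{L:laplace}
For all fixed measurable functions $f$ and $g$ with
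$\|f\|_\infty,\|g\|_\infty\leq C$,
\[
\E\,e^{\delta[R_n(g)-R_n(f)]}
\leq\exp\big[(1+h)^2\delta\,\Ex(g)-(1-h)^2\delta\,\Ex(f)\big].
\]
\end{lemma}

\begin{proof}
Put $u=(f-\psi^\star)(\X_1)$ and $v=(g-\psi^\star)(\X_1)$. Then $|u|$, $|v|$
and $|u-v|$ are at most $2C$, and
\[
T:=(Y_1-g(\X_1))^2-(Y_1-f(\X_1))^2=v^2-u^2+2(u-v)\xi_1.
\]
Let $t=2\lambda(u-v)$. By \eqref{eq:small}, $|t|L\leq1/2$ and
$\sigma^2t^2\leq8\sigma^2\lambda^2(u^2+v^2)\leq h\lambda(u^2+v^2)$. The usual
expansion of the exponential under (A1) gives
\[
\E[e^{t\xi_1}|\X_1]\leq1+\frac{\sigma^2t^2}{2}\sum_{k\geq2}(|t|L)^{k-2}
\leq1+\sigma^2t^2\leq e^{h\lambda(u^2+v^2)}.
\]
Thus $\E[e^{\lambda T}|\X_1]\leq e^{a-b}$, where $a=(1+h)\lambda v^2$ and
$b=(1-h)\lambda u^2$ both lie in $[0,6\lambda C^2]\subset[0,h]$. Since
$e^z\leq1+z+z^2$ for $|z|\leq1$, and $(a-b)^2\leq a^2+b^2\leq h(a+b)$,
\[
\E\,e^{\lambda T}\leq1+(1+h)\E a-(1-h)\E b
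\leq\exp\big[(1+h)^2\lambda\,\Ex(g)-(1-h)^2\lambda\,\Ex(f)\big].
\]
By independence, the left-hand side in the lemma equals
$(\E\,e^{\lambda T})^n$.
\end{proof}

\begin{theo}\label{T:moment}
For all $\m\in\M$ and $\theta\in\B_{\m}$,
\[
\E\,e^{(1-h)^2\delta\,\Ex(\hat\Psi^{\agg})}
\leq\E\,e^{(1-h)^2\delta\,\Ex(\hat\Psi)}
\leq\frac{n^{|\m|}}{\eta_\alpha(\m)}\,e^{1+(1+h)^2\delta\,\Ex(\psi_\theta)}.
\]
\end{theo}

\begin{proof}
As $\Ex$ is convex, the first inequality is Jensen's inequality given the
sample. For the second, let $g=(1-1/n)\psi_\theta$. We apply Lemma~\ref{L:Z}
and Tonelli's theorem, and then Lemma~\ref{L:laplace} with $f=\psi_\tau$:
\begin{align*}
\E\,e^{(1-h)^2\delta\,\Ex(\hat\Psi)}
&=\E\int e^{(1-h)^2\delta\,\Ex(\psi_\tau)}\,
\frac{e^{-\delta R_n(\psi_\tau)}}{Z}\,\pi(\dd\tau)\\
&\leq\frac{n^{|\m|}}{\eta_\alpha(\m)}\,e^{\delta C^2/n^2}
\int e^{(1-h)^2\delta\,\Ex(\psi_\tau)}\,
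\E\,e^{\delta[R_n(g)-R_n(\psi_\tau)]}\,\pi(\dd\tau)\\
&\leq\frac{n^{|\m|}}{\eta_\alpha(\m)}\,
e^{\delta C^2/n^2+(1+h)^2\delta\,\Ex(g)}.
\end{align*}
By convexity,
$\Ex(g)\leq(1-1/n)\Ex(\psi_\theta)+\Ex(0)/n\leq\Ex(\psi_\theta)+C^2/n$. The
last exponent is therefore at most
$4\lambda C^2+(1+h)^2\delta\,\Ex(\psi_\theta)$, and $4\lambda C^2\leq1$ by
\eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
We may assume that $\varepsilon<1/2$, since otherwise there is nothing to
prove. Take the infimum over $(\m,\theta)$ in Theorem~\ref{T:moment}, and then
apply Markov's inequality at level $\varepsilon$ to each estimator. As
$(1-h)^{-2}\leq4$, with probability at least $1-2\varepsilon$ both
$\Ex(\hat\Psi)$ and $\Ex(\hat\Psi^{\agg})$ are at most
\begin{equation}\label{eq:explicit}
\inf_{\m\in\M}\ \inf_{\theta\in\B_{\m}}\bigg\{
\Big(\frac{2+\ell}{2-\ell}\Big)^2\Ex(\psi_\theta)
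+\frac{4}{\lambda n}\Big[|\m|\log n+\log\frac{e}{\eta_\alpha(\m)}
+\log\frac1\varepsilon\Big]\bigg\}.
\end{equation}
It remains to evaluate the weights. Write $s=|S(\m)|$. From
$\binom ps\leq(ep/s)^s$, $s\leq|\m|$ and $N_\alpha\leq1/(1-2\alpha)$, we obtain
\begin{equation}\label{eq:weights}
\log\frac{e}{\eta_\alpha(\m)}\leq s\log(p/s)+c_\alpha(|\m|+1).
\end{equation}
The constant \eqref{eq:D} is $\D=4(1+2c_\alpha)/\lambda$, and
$\D\geq48C^2>9$ by \eqref{eq:small}. If $n\geq2$, then $\log n$ and
$\log(1/\varepsilon)$ both exceed $1/2$, so that
$|\m|+1\leq2[|\m|\log n+\log(1/\varepsilon)]$. The theorem then follows from
\eqref{eq:explicit} and \eqref{eq:weights}. If $n=1$, it holds because both
excess risks are at most $4C^2\leq\D\log(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:subsets}]
The derivation of \eqref{eq:explicit} used neither the nesting of the
expansions nor the form of the probability $\eta_\alpha$. The right-hand side
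of \eqref{eq:prior2} has total mass
$\sum_{s=0}^p(\alpha+\dots+\alpha^K)^s\leq N_\alpha$, and
$\prod_j\binom{K}{|\m_j|}\leq K^{|\m|}$. Hence \eqref{eq:weights} holds with
the additional term $|\m|\log K$, and we conclude as above.
\end{proof}

\end{document}
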